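# Infeasible subsystems smaller than Helly's bound are hard to identify

Claude

*Autonomous unpublished manuscript*

**Abstract** An infeasible system of $m$ linear inequalities in $n$ unknowns contains an irreducible infeasible subsystem (IIS) with at most $n+1$ inequalities, and one linear program finds it. We show that saving even one inequality is hard, including when a far smaller IIS exists. For every $\varepsilon>0$, it is NP-hard to distinguish systems having an IIS of size at most $n^\varepsilon$ from systems whose IISs all have size $n+1$, even if $m\le(1+\varepsilon)n$. For $m\le n^{1+\varepsilon}$, the same distinction with $n^\varepsilon$ replaced by a parameter $k$ is W[1]-hard under randomized reductions. Under the randomized exponential time hypothesis, this determines the approximability of the smallest IIS in terms of the dimension: every ratio $\varepsilon n+1$ is attainable in polynomial time, and no ratio $o(n)$ is. The proofs first create a gap for relatively irreducible infeasible subsystems and then transfer it to IISs.

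**Keywords** Systems of linear inequalities · Irreducible infeasible subsystem · Hardness of approximation · Helly's theorem

## 1 Introduction

An explanation of infeasibility is useful only if it is short. Helly's theorem guarantees an explanation with $n+1$ inequalities, where $n$ is the number of unknowns. The filters of Chinneck and Dravnieks (1991) and the alternative polyhedron of Gleeson and Ryan (1990) both meet this guarantee. In a large model, however, one hopes for much shorter explanations.

This hope motivates the heuristics of Chinneck (1997), the cut selection of Codato and Fischetti (2006), and the recent computations of Fischetti (2026). It also led Omer and Poss (2021) to define relatively irreducible infeasible subsystems (RIISs), in which only a designated part of the system is counted. Amaldi et al. (2003), building on Arora et al. (1997) and Amaldi and Kann (1998), proved that the smallest IIS is NP-hard to approximate within any constant. They also excluded the ratio $2^{\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial algorithms. To our knowledge, these are the strongest published bounds for this problem. They leave room for an algorithm that always finds a fairly short explanation when a very short one exists.

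We rule out such an algorithm in two regimes. First, it is NP-hard to find $n$ inconsistent inequalities when some $n^\varepsilon$ inequalities are inconsistent. Second, under the randomized exponential time hypothesis, no single polynomial running time suffices for this task on all systems whose smallest IIS has constant size. The second result excludes every ratio $o(n)$, which is best possible.

Strong parameterized inapproximability is known for set cover (Karthik et al. (2019)) and for monotone circuits (Marx (2013)). The natural encodings of these problems do not give our second result, because their certificates of infeasibility involve many element or gate constraints even when few sets or inputs are chosen. We need the entire Farkas certificate to have bounded support. We obtain this from a bounded number of hash functions evaluated along a binary tree, and we show that sparse nonnegative solutions can be decoded despite collisions.

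Several ingredients come from earlier work. Consistent marginal tables go back to Sherali and Adams (1990), and consistent lists of constant size are decoded by Barto and Kozik (2022) and Guruswami et al. (2024). Sparse tables are decoded algebraically, over finite fields, in the polynomial-factor hardness proof for the nearest codeword problem (OpenAI (2026)). Umans (1999) and Ta-Shma et al. (2007) obtained polynomial gaps by counting neighbors in dispersers. Siegel (2004) built expanders from small random tables. Self-composition amplifies gaps in Arora et al. (1997).

Section 2 recalls the definitions and states the results. Section 3 constructs the hash functions, and Section 4 uses them to obtain a gap for RIISs. Section 5 transfers this gap to IISs, and Section 6 concludes.

### 1.1 Notations

We consider systems $\mathcal S: Ax\le a$ of $m$ rational inequalities with unknown $x\in\mathbb R^n$, and use the following conventions.

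- The support of a vector $y$ is $\sigma(y)$, the first unit vector is $e$, and $[K]=\{1,\dots,K\}$.
- A *dual system* is a system $\mathcal D: Wy=e,\ y\ge0$. The smallest support size of a solution is $\operatorname{sp}(\mathcal D)$.
- The system $\mathcal S(\mathcal D)$ is $Ax\le a$, where $-a^T$ is the first row of $W$ and $A^T$ consists of the other rows. Its inequalities correspond to the variables of $\mathcal D$.
- A *table* is a family of nonnegative variables indexed by a finite set. Its *image* under a map is obtained by summing over each fiber. A *marginal* is an image under a coordinate projection.

## 2 Small irreducible infeasible subsystems

**Definition 1** An IIS is an infeasible subsystem that is minimal for inclusion. For an infeasible system $\mathcal S$, we write $\mu(\mathcal S)$ for the smallest size of an IIS. If $\mathcal S=\mathcal A\cup\mathcal B$ with $\mathcal A$ feasible, an RIIS is a minimal subsystem of $\mathcal B$ that is infeasible together with $\mathcal A$ (Omer and Poss (2021)).

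By Farkas' lemma, a subsystem of $\mathcal S(\mathcal D)$ is infeasible if and only if its index set contains the support of a solution of $\mathcal D$. Thus $\mu(\mathcal S(\mathcal D))=\operatorname{sp}(\mathcal D)$ whenever $\mathcal D$ is solvable.

**Theorem 1 (Gleeson and Ryan (1990))** *The IISs of $Ax\le a$ are indexed by the supports of the vertices of $\{y\ge0: A^Ty=0,\ a^Ty=-1\}$.*

This polyhedron has $n+1$ equations. Hence every IIS has size at most $n+1$, and one can be computed in polynomial time.

*Example 1* Let $n\ge2$ and consider $x_1\ge0,\dots,x_n\ge0$, $\sum_i x_i\le-1$ and $x_1\le-1$. The first and last inequalities form an IIS. A deletion filter that tests the last inequality first discards it and returns an IIS of size $n+1$. □

Our results show that this behavior cannot be avoided efficiently in the worst case.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. The following problems are NP-hard under deterministic reductions.*

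1. *Given an infeasible system with $m\le(1+\varepsilon)n$, distinguish $\mu\le n^\varepsilon$ from $\mu=n+1$.*
2. *Given an infeasible system with all data in $\{0,\pm1\}$, distinguish $\mu\le m^\varepsilon$ from $\mu\ge(1-\varepsilon)m$.*

**Theorem 3** *Fix $\varepsilon\in(0,1)$. There are a constant $c$, a computable function $f$ and a randomized algorithm with the following properties. Given a graph with vertex set $V$ and an integer $\kappa\ge2$, it runs in time $f(\kappa)|V|^c$. It outputs an integer $k\le\kappa^c$ and an infeasible system with $n\ge\max\{k,|V|\}$ and $m\le n^{1+\varepsilon}$, such that:*

1. *if the graph has a clique of size $\kappa$, then $\mu\le k$;*
2. *otherwise $\mu=n+1$ with probability at least $0.99$.*

To draw conclusions from Theorem 3, we use a randomized form of the conjecture FPT $\ne$ W[1]. It follows from the randomized exponential time hypothesis by the standard reduction to cliques (see Chen et al. (2006)).

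**Hypothesis 1** There is no constant $c$ such that, for every $\kappa$, the existence of a clique of size $\kappa$ can be decided with bounded error in time $O(|V|^c)$.

**Corollary 1** *Fix $\varepsilon\in(0,1)$ and consider the problem of finding a smallest IIS.*

1. *The ratio $\varepsilon n+1$ is attainable in polynomial time.*
2. *Unless P = NP, neither $n^{1-\varepsilon}$ nor $m^{1-\varepsilon}$ is attainable in polynomial time.*
3. *Under Hypothesis 1, no ratio $o(n)$ is attainable in randomized polynomial time, even for $m\le n^{1+\varepsilon}$.*

*Proof* For item 1, test all subsystems of size at most $\lceil1/\varepsilon\rceil$ in order of size, and use Theorem 1 if they are all feasible. Item 2 follows from Theorem 2 applied with $\varepsilon/2$.

For item 3, suppose that a ratio $\rho(n)=o(n)$ is attainable and fix $\kappa$. For all sufficiently large graphs, the system of Theorem 3 satisfies $\rho(n)k\le n$. Accept the graph if the algorithm returns an infeasible subsystem of size at most $n$. This decides the clique problem with bounded error, and the exponent of the running time does not depend on $\kappa$. □

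*Remark 1* The restrictions in both theorems are nearly tight. Enumeration takes time $m^{O(\mu)}$ up to a polynomial factor, so replacing $n^\varepsilon$ by $n^{o(1)}$ in Theorem 2 would give subexponential algorithms for NP. Also, if $m\ge n\ge2k$, a random set of $n$ inequalities contains a given IIS of size $k$ with probability at least $(n/2m)^k$. For constant $k$ and $m=n^{1+o(1)}$, the two cases of Theorem 3 are therefore distinguished by $n^{o(1)}$ feasibility tests.

## 3 Hashing schemes for a selection problem

### 3.1 The selection problem

An instance consists of nonempty lists $\Lambda_1,\dots,\Lambda_C\subseteq\mathbb F_2^D$, each of size at most $N$. Here $C\ge8$ and $N$ are powers of two, and $D\le C\log_2N$. A *solution* is a choice of $\theta_j\in\Lambda_j$ for each $j$ such that $\sum_j\theta_j=0$.

**Lemma 1** *The selection problem is NP-hard for $N=8$. The existence of a clique of size $\kappa$ reduces to it in polynomial time, with $C\le\max\{8,\kappa^2\}$ and $|V|^2\le N\le4|V|^2$.*

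*Proof* Consider Boolean constraints, each given by a list of allowed assignments to at most $\log_2N$ variables. For every variable, order the constraints containing it and create one coordinate for each consecutive pair. Represent an allowed assignment of constraint $j$ by writing its values in the coordinates involving $j$, and zeros elsewhere. The chosen vectors sum to zero exactly when the chosen assignments agree. Pad with lists $\{0\}$ to obtain a valid $C$.

For 3-SAT, the constraints are the clauses. For cliques, take $\kappa$ blocks of $\lceil\log_2|V|\rceil$ variables and require each pair of blocks to encode an edge. A graph without edges is mapped to a trivial instance without solution. □

Place the lists at the leaves of a complete binary tree. For a node $v$, let $X_v$ be the product of the lists below $v$. The children of an internal node $v$ are denoted $v'$ and $v''$, so that $X_v=X_{v'}\times X_{v''}$. Throughout, we set $\delta=C^{-4}$.

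**Definition 2** A *hashing scheme* with parameters $(K,L,s)$ consists of maps $h_v^\alpha$ from $X_v$ onto sets $U_v^\alpha$ of size at most $L$, for all nodes $v$ and all $\alpha\in[K]$, together with sets $F^\alpha\subseteq U^\alpha_{\rm root}$. We require the following.

- **(H1)** At a leaf, $h_v^\alpha$ is the identity. At an internal node,
$$h_v^\alpha(\theta',\theta'')=\pi_v^\alpha\big(h_{v'}^\alpha(\theta'),h_{v''}^\alpha(\theta'')\big)$$
for an explicitly tabulated map $\pi_v^\alpha$.
- **(H2)** If $\theta\in X_{\rm root}$ is a solution, then $h^\alpha_{\rm root}(\theta)\in F^\alpha$ for all $\alpha$. Otherwise this holds for fewer than $K/2$ indices $\alpha$.
- **(H3)** For every node $v$ and every $S\subseteq X_v$ with $|S|\le s$,
$$\sum_{\alpha}|h_v^\alpha(S)|\ge(1-\delta)K|S|.$$

Only the maps $\pi_v^\alpha$ are stored. The sets $U_v^\alpha$ are computed from them, starting at the leaves.

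Condition (H3) is lossless expansion. As in Ta-Shma et al. (2007), it allows an element drawn from a distribution of small support to be recovered, most of the time, from one hash value.

**Lemma 2** *Let $h^1,\dots,h^K$ be maps on a finite set $X$ such that $\sum_\alpha|h^\alpha(S)|\ge(1-\gamma)K|S|$ whenever $|S|\le s$. Let $\omega$ be a nonnegative weight function on $X$, with total weight at most $1$ and support size at most $s$. There are right inverses $\phi^\alpha:h^\alpha(X)\to X$ of the maps $h^\alpha$ such that*
$$\frac1K\sum_\alpha\omega\{\theta:\phi^\alpha(h^\alpha(\theta))\ne\theta\}\le\gamma .$$

*Proof* Let $\phi^\alpha(u)$ be a preimage of $u$ of maximum weight, and put $S_\tau=\{\theta:\omega(\theta)>\tau\}$. The weight of the correctly decoded elements is
$$\sum_u\max_{h^\alpha(\theta)=u}\omega(\theta)=\int_0^\infty|h^\alpha(S_\tau)|\,d\tau .$$
Its average over $\alpha$ is at least $(1-\gamma)\int_0^\infty|S_\tau|\,d\tau=(1-\gamma)\omega(X)$. □

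### 3.2 Two constructions

The deterministic construction uses the following result.

**Theorem 4 (Guruswami et al. (2009))** *Let $E$ be an irreducible polynomial of degree $C$ over $\mathbb F_q$, and let $H,t$ be positive integers. For $\alpha\in\mathbb F_q$ and a polynomial $f$ of degree less than $C$, put*
$$\Gamma^\alpha(f)=\big((f^{H^i}\bmod E)(\alpha)\big)_{0\le i<t}.$$
*Every set $S$ of at most $H^t$ such polynomials satisfies*
$$\sum_\alpha|\Gamma^\alpha(S)|\ge\big(q-(C-1)(H-1)t\big)|S|.$$

**Proposition 1** *Fix a power of two $t\ge16$. In each of the following cases, a hashing scheme with*
$$s=H^t,\qquad L\le H^{t+3},\qquad 4\le K\le H^2,\qquad 2C\le H \tag{1}$$
*can be constructed in time $H^{O(t)}$.*

1. *For $N=8$ and $H=(tC^5)^t$, the construction is deterministic.*
2. *For any $N$, with $H=\max\{N,4^{C^5}\}$ and $K=4C^6$, the construction is randomized. Conditions (H1) and (H2) always hold, and (H3) holds with probability at least $0.99$.*

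*Proof* We first construct maps $g_v^\alpha$ that satisfy (H1) and (H3) and take at most $H^{t+1}$ values. We then append a checksum to obtain (H2).

*Case 1.* Let $K=q=tC^5H=H^{1+1/t}$, which is a power of two. The field $\mathbb F_q$ and a polynomial $E$ as in Theorem 4 can be constructed in deterministic polynomial time (Shoup (1990)). Label the elements of each list by distinct elements of $\mathbb F_q$. For $\theta\in X_v$, let $f_\theta$ be the polynomial whose coefficient of degree $j-1$ is the label of $\theta_j$ if leaf $j$ lies below $v$, and zero otherwise. At internal nodes, set $g_v^\alpha(\theta)=\Gamma^\alpha(f_\theta)$.

The map $\Gamma^\alpha$ is additive because $H$ is a power of the characteristic. Since $f_{(\theta',\theta'')}=f_{\theta'}+f_{\theta''}$, condition (H1) holds. The map $\theta\mapsto f_\theta$ is injective on $X_v$ and $CHt=\delta q$, so Theorem 4 gives (H3). There are at most $q^t=H^{t+1}$ values.

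*Case 2.* At each internal node and for each $\alpha$, define $g_v^\alpha$ by applying an independent, uniformly random function with values in $[H^{t+1}]$ to the pair $(g_{v'}^\alpha,g_{v''}^\alpha)$.

Fix $v$, the functions below $v$, and a set $S\subseteq X_v$ of size $i$, where $1\le i\le s$. Reveal, one at a time, the values of the $K$ functions at $v$ on the distinct pairs arising from $S$. Call a value a *repeat* if it has already appeared for the same $\alpha$. There are at most $Ki$ steps, and each gives a repeat with conditional probability at most $s/H^{t+1}=1/H$. Since $2^K\le H^{2C}$, the probability of at least $4Ci$ repeats is at most
$$2^{Ki}H^{-4Ci}\le H^{-2Ci}.$$
There are at most $H^{Ci}$ sets of size $i$, and fewer than $C$ internal nodes. Except with probability $2CH^{-C}<0.01$, every such set at every node therefore has fewer than $4C|S|=C^{-5}K|S|$ repeats.

Assume this event. We show by induction that a node with $j$ leaves below it satisfies the inequality of (H3) with $(j-1)C^{-5}$ in place of $\delta$. This is clear at a leaf. Suppose that the children of $v$ have losses $\gamma'$ and $\gamma''$, and apply Lemma 2 to the two marginals of the uniform distribution on $S$. Elements of $S$ whose two halves are correctly decoded give distinct pairs $(g_{v'}^\alpha,g_{v''}^\alpha)$. Summed over $\alpha$, the number of distinct pairs is thus at least $(1-\gamma'-\gamma'')K|S|$. Subtracting the repeats gives a loss of at most $\gamma'+\gamma''+C^{-5}$. This completes the induction and proves (H3).

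*Checksum.* Let $\mathbb F=\mathbb F_q$ in case 1 and $\mathbb F=\mathbb F_H$ in case 2. In both cases $K\le|\mathbb F|\le H^2$ and $D\le(K/2)\log_2|\mathbb F|$. We can therefore embed $\mathbb F_2^D$ additively into the polynomials of degree less than $K/2$ over $\mathbb F$, and identify $[K]$ with a subset of $\mathbb F$.

At an internal node, let $h_v^\alpha(\theta)$ consist of $g_v^\alpha(\theta)$ and the value at $\alpha$ of the polynomial representing $\sum_j\theta_j$, the sum being over the leaves below $v$. This preserves (H1) and (H3), and gives $L\le H^{t+3}$. Let $F^\alpha$ be the set of root values with zero checksum. A nonzero polynomial of degree less than $K/2$ has fewer than $K/2$ roots, so (H2) holds. □

In case 2, the number $K$ depends only on $C$, whereas $s$ is an arbitrarily large power of $N$. This is what allows a certificate of bounded size in Theorem 3.

## 4 A gap for relatively irreducible infeasible subsystems

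Given a hashing scheme with $K\ge4$, we define a dual system $\mathcal D_1$. Its tables describe a random selection as seen through one or two hash functions.

Each leaf $j$ has a table $\lambda_j$ on $\Lambda_j$. For every internal node $v$ and all $\alpha,\beta\in[K]$, there are

- a table $p_v^\alpha(u,w)$ on $U_{v'}^\alpha\times U_{v''}^\alpha$;
- a table $p_v^{\alpha\beta}(u,w,\bar u,\bar w)$ on $U_{v'}^\alpha\times U_{v''}^\alpha\times U_{v'}^\beta\times U_{v''}^\beta$;
- a table $z_v^\alpha$ on $U_v^\alpha$.

We use the abbreviation $o_v^{\alpha\beta}$ for the *output* of $v$. At a leaf $j$, it is the image of $\lambda_j$ under $u\mapsto(u,u)$. At an internal node, it is the image of $p_v^{\alpha\beta}$ under
$$(u,w,\bar u,\bar w)\mapsto\big(\pi_v^\alpha(u,w),\pi_v^\beta(\bar u,\bar w)\big).$$

The equations of $\mathcal D_1$ are as follows.

- **(E1)** The entries of $\lambda_1$ sum to $1$.
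- **(E2)** The marginals of $p_v^{\alpha\beta}$ on $(u,w)$ and on $(\bar u,\bar w)$ are $p_v^\alpha$ and $p_v^\beta$.
- **(E3)** Its marginals on $(u,\bar u)$ and on $(w,\bar w)$ are $o_{v'}^{\alpha\beta}$ and $o_{v''}^{\alpha\beta}$.
- **(E4)** The table $z_v^\alpha$ is the image of $p_v^\alpha$ under $\pi_v^\alpha$.
- **(E5)** The table $z_{\rm root}^\alpha$ vanishes outside $F^\alpha$.

All coefficients lie in $\{0,\pm1\}$, and only (E1) has a nonzero right-hand side. Since the tree is connected, every table of a solution has total mass $1$. There are at most
$$k_0=2CK^2$$
tables, each with at most $L^4$ entries. The vector $z$, which collects the tables $z_v^\alpha$, has at most $CKL$ entries.

Let $\mathcal B$ consist of the inequalities of $\mathcal S(\mathcal D_1)$ corresponding to $z$, and let $\mathcal A$ consist of the others. No solution has $z=0$, so $\mathcal A$ is feasible. Item 2 below says that every RIIS has size at least $s$.

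**Proposition 2**

1. *If the selection instance has a solution, then $\mathcal D_1$ has a $0/1$ solution with at most $k_0$ nonzero entries. This does not require (H3).*
2. *Otherwise, every solution of $\mathcal D_1$ satisfies $|\sigma(z)|\ge s$.*

*Proof* For item 1, put the whole mass of each table on the hash values of a solution. For item 2, take a solution of $\mathcal D_1$ with $|\sigma(z)|<s$. We show that the selection instance has a solution.

*Short lists of candidates.* For an internal node $v$, define
$$T_v=\{\theta\in X_v: z_v^\alpha(h_v^\alpha(\theta))>0\text{ for at least }K/2\text{ indices }\alpha\}.$$
Suppose that $T_v$ contains a set $S$ of size $s$. Counting separately the hash values inside and outside the support of $z$ gives
$$\sum_\alpha|h_v^\alpha(S)|\le|\sigma(z)|+\frac{Ks}2<\frac{3Ks}{4}.$$
This contradicts (H3). Hence $|T_v|<s$.

*Decoders.* Put $\epsilon_i=(16^i-1)\delta$. We claim that each node $v$ of height $i$ admits right inverses $\phi_v^\alpha:U_v^\alpha\to X_v$ of the maps $h_v^\alpha$ such that
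$$\frac1{K^2}\sum_{\alpha,\beta}o_v^{\alpha\beta}\{(u,\bar u):\phi_v^\alpha(u)\ne\phi_v^\beta(\bar u)\}\le\epsilon_i. \tag{2}$$
At a leaf, take the identity. Now let $v$ have height $i\ge1$, assume (2) for its children, and put $\eta=2\epsilon_{i-1}$.

For given $\alpha$ and $\beta$, draw $(u,w,\bar u,\bar w)$ from $p_v^{\alpha\beta}$ and set
$$\xi=\big(\phi_{v'}^\alpha(u),\phi_{v''}^\alpha(w)\big),\qquad \bar\xi=\big(\phi_{v'}^\beta(\bar u),\phi_{v''}^\beta(\bar w)\big).$$
These random elements of $X_v$ have three properties.

- By (E2), the law of $\xi$ is a distribution $\nu^\alpha$ that does not depend on $\beta$, and the law of $\bar\xi$ is $\nu^\beta$.
- By (H1), $h_v^\alpha(\xi)=\pi_v^\alpha(u,w)$ and $h_v^\beta(\bar\xi)=\pi_v^\beta(\bar u,\bar w)$. This pair has law $o_v^{\alpha\beta}$, and by (E4) the image of $\nu^\alpha$ under $h_v^\alpha$ is $z_v^\alpha$.
- By (E3) and the induction hypothesis, the average of $\Pr[\xi\ne\bar\xi]$ over $(\alpha,\beta)$ is at most $\eta$.

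Choose $\alpha_0$ such that the average of $\Pr[\xi\ne\bar\xi]$ over the pairs $(\alpha_0,\beta)$ is at most $\eta$, and let $\nu=\nu^{\alpha_0}$. For such a pair, $(\xi,\bar\xi)$ is a coupling of $\nu$ and $\nu^\beta$. Thus, for arbitrary sets $Y^\beta\subseteq X_v$,
$$\frac1K\sum_\beta\big|\nu(Y^\beta)-\nu^\beta(Y^\beta)\big|\le\eta. \tag{3}$$

First apply (3) with $Y^\beta=\{\theta:z_v^\beta(h_v^\beta(\theta))=0\}$. We have $\nu^\beta(Y^\beta)=0$, and every element outside $T_v$ belongs to more than half of these sets. Therefore
$$\nu(X_v\setminus T_v)\le2\eta. \tag{4}$$

Next, since $|T_v|<s$, we can apply Lemma 2 to the restriction of $\nu$ to $T_v$. Let $\phi_v^\beta$ be the resulting maps, and let $Z^\beta=\{\theta:\phi_v^\beta(h_v^\beta(\theta))\ne\theta\}$. By (4), the average of $\nu(Z^\beta)$ is at most $\delta+2\eta$. By (3), the average of $\nu^\beta(Z^\beta)$ is then at most $\delta+3\eta$.

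If $\xi=\bar\xi$, $\xi\notin Z^\alpha$ and $\bar\xi\notin Z^\beta$, then the values $h_v^\alpha(\xi)$ and $h_v^\beta(\bar\xi)$ are decoded to the same element. The left-hand side of (2) is therefore at most
$$\eta+2(\delta+3\eta)=14\epsilon_{i-1}+2\delta\le\epsilon_i .$$
This proves the claim, together with (4) at every internal node.

*The root.* Its height $i$ satisfies $16^i=C^4=1/\delta$, so $\eta<1/8$ there. By (4), the set $T_{\rm root}$ contains some $\theta$. By (E5), $h_{\rm root}^\alpha(\theta)\in F^\alpha$ for at least $K/2$ indices. Condition (H2) shows that $\theta$ is a solution. □

*Remark 2* A distribution can always be adapted to the collisions of one hash function. The tables $p_v^{\alpha\beta}$ force the distributions seen by the different hash functions to be close on average, so that expansion can be applied to a single one of them.

## 5 From relative irreducibility to Helly's bound

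### 5.1 Counting all the inequalities

The bound $s$ is close to the size of $\mathcal B$, but $\mathcal A$ is much larger. We compose the system with itself along $\mathcal B$ only, so that the size of $\mathcal A$ enters the count just once.

**Proposition 3** *Fix a power of two $t\ge16$. From a scheme given by Proposition 1, one can construct in time $H^{O(t^2)}$ a solvable dual system $\mathcal D$ with coefficients in $\{0,\pm1\}$ and $m_0$ variables, where $H^{t^2}\le m_0\le H^{t^2+10t}$, such that:*

1. *if the selection instance has a solution, then $\operatorname{sp}(\mathcal D)\le2k_0^t\le H^{6t}$;*
2. *if it has none and (H3) holds, then $\operatorname{sp}(\mathcal D)\ge H^{t^2}$.*

*Proof* Start with one copy of $\mathcal D_1$ at level $1$. For each entry $\zeta$ of the vector $z$ in a copy at level $i<t$, create a copy at level $i+1$, and replace the right-hand side of its equation (E1) by $\zeta$.

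Suppose that the selection instance has a solution. Use the $0/1$ solution of Proposition 2 in the first copy and in every copy with $\zeta=1$, and set the other copies to zero. The support has size at most $k_0+\dots+k_0^t\le2k_0^t$.

Suppose that it has none. In any solution, a copy with $\zeta>0$ becomes a solution of $\mathcal D_1$ after division by $\zeta$, so it has at least $s$ positive entries in its vector $z$. By induction, level $t$ has at least $s^t=H^{t^2}$ positive variables.

To ensure solvability, add $H^{t^2}$ variables constrained to be equal, and add the first of them to the left-hand side of (E1) at level $1$. Setting them to $1$ and all other variables to $0$ gives a solution. In any solution they are either all positive or all zero, so both bounds are preserved.

By (1), we have $k_0\le H^5$, $k_0L^4\le H^{4t+17}$ and $CKL\le H^{t+6}$. Hence $2k_0^t\le H^{6t}$ and
$$m_0\le2H^{4t+17+(t-1)(t+6)}+H^{t^2}\le3H^{t^2+9t+11}\le H^{t^2+10t}.\qquad\square$$

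### 5.2 Reducing the dimension

We now reduce the number of unknowns until Helly's bound meets the lower bound. The matrix used below is the rank-preserving map of Gabizon and Raz (2008); see also Lokshtanov et al. (2018).

**Lemma 3** *Let $\mathcal D$ be a solvable dual system with $m$ variables and coefficients in $\{0,\pm1\}$, and let $2\le R\le m$. One can construct in polynomial time an infeasible system of $m$ inequalities in $n=R-1$ unknowns with $\mu=\min\{\operatorname{sp}(\mathcal D),n+1\}$.*

*Proof* Let $W$ have $\ell$ rows, and let $\Pi=(\tau^{ij})_{i\in[R],\,j\in[\ell]}$. Let $M$ consist of $r\le R$ linearly independent columns of $[W\mid e]$, and let $\Pi_r$ consist of the first $r$ rows of $\Pi$.

The polynomial $\det(\Pi_rM)$ in $\tau$ is nonzero. Indeed, invertible column operations bring the last nonzero entries of the columns of $M$ to distinct rows $j_1<\dots<j_r$. Entry $(i,b)$ of the product then has degree $ij_b$. By the rearrangement inequality, the diagonal term of the determinant has strictly larger degree than every other term.

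By the Cauchy–Binet formula, the coefficients of $\det(\Pi_rM)$ are integers of absolute value at most $\binom{\ell}{r}(r!)^2\le(\ell R)^R$. A nonzero integer root divides the lowest nonzero coefficient, so $\tau=(\ell R)^R+1$ is not a root. With this value, $\Pi$ has polynomial encoding length and is injective on the span of any $R$ or fewer columns of $[W\mid e]$.

In particular $\Pi e\ne0$. Choose an invertible rational matrix $Q$ that maps $\Pi e$ to the first unit vector of $\mathbb R^R$, and let $\mathcal D'$ be the dual system with matrix $Q\Pi W$. Its solutions are the vectors $y\ge0$ with $\Pi(Wy-e)=0$.

Every solution of $\mathcal D$ solves $\mathcal D'$, so $\mathcal S(\mathcal D')$ is infeasible. Conversely, if $y$ solves $\mathcal D'$ and $|\sigma(y)|\le R-1$, then $Wy-e$ lies in the span of at most $R$ columns of $[W\mid e]$. Hence $Wy=e$. The two systems thus have the same solutions of support size at most $n$. Since $\mu(\mathcal S(\mathcal D'))\le n+1$, the formula follows. □

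### 5.3 Proofs of the main results

*Proof of Theorem 3* Choose a power of two $t\ge16$ with $t^2+10t\le(1+\varepsilon)(t^2-1)$. Apply Lemma 1, case 2 of Proposition 1, Proposition 3, and Lemma 3 with $R=H^{t^2}$.

The resulting system is infeasible. It has $n\ge H^{t^2-1}$ unknowns and $m\le H^{t^2+10t}\le n^{1+\varepsilon}$ inequalities. Set
$$k=2k_0^t=2(32C^{13})^t=\kappa^{O(t)}.$$
Both $k$ and $|V|$ are at most $H^{6t}\le n$. If there is a clique, then $\mu\le k$. Otherwise $\mu=n+1$ whenever (H3) holds, which happens with probability at least $0.99$. The running time is $H^{O(t^2)}\le f(\kappa)|V|^{O(t^2)}$. □

*Proof of Theorem 2* Let $g=2+\lceil3/\varepsilon\rceil$, and let $t\ge16$ be a power of two to be fixed below. Apply Lemma 1 to 3-SAT, followed by case 1 of Proposition 1 and Proposition 3. This produces $\mathcal D$ in deterministic polynomial time. Put $R_0=H^{t^2}$. We add variables so that a support of size $R_0$ spreads over almost the whole system.

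There are absolute constants $d_0$ and $\rho_0<1$ such that, for all large $m_0$, one can construct in polynomial time a $d_0$-regular graph on $m_0$ vertices whose nontrivial eigenvalues have absolute value at most $\rho_0d_0$ (Alon (2021)). Take its $j$-th power, where $j$ is the least integer with $\rho_0^{2j}\le R_0/(gm_0)$. This multigraph has degree $\Delta\le(gm_0/R_0)^{c_0}$ for an absolute constant $c_0$.

By the expander mixing lemma, two vertex sets with no edge between them have sizes whose product is at most $\rho_0^{2j}m_0^2$. Every set of $R_0$ vertices therefore has at least $(1-1/g)m_0$ neighbors.

Identify the vertices with the variables of $\mathcal D$. For each vertex, add $g$ variables, each constrained to equal the sum of the variables at its distinct neighbors. The new dual system $\mathcal D^+$ is solvable, has coefficients in $\{0,\pm1\}$, and has $m=(g+1)m_0$ variables.

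If the formula is unsatisfiable, every solution has at least $R_0$ positive old variables. By nonnegativity,
$$\operatorname{sp}(\mathcal D^+)\ge(g-1)m_0\ge(1-\varepsilon)m .$$
If the formula is satisfiable, then
$$\operatorname{sp}(\mathcal D^+)\le H^{6t}(1+g\Delta)\le H^{c_1t},$$
where $c_1$ depends only on $\varepsilon$, because $m_0/R_0\le H^{10t}$. Fix $t\ge c_1/\varepsilon$. The last bound is then at most $m_0^\varepsilon$, so $\mathcal S(\mathcal D^+)$ proves item 2.

For item 1, apply Lemma 3 to $\mathcal D^+$ with $R=(g-1)m_0$. Then $n\ge(g-2)m_0\ge m_0$ and $m/n\le(g+1)/(g-2)\le1+\varepsilon$. We obtain $\mu\le n^\varepsilon$ if the formula is satisfiable, and $\mu=n+1$ otherwise. □

*Remark 3* The approximation lower bounds also apply when sign constraints are not counted, as in Chinneck and Dravnieks (1991). Write $x=x^+-x^-$, let $\mathcal A$ be $x^+,x^-\ge0$, and let $\mathcal B$ consist of the original inequalities. The dimension doubles, and the RIISs are exactly the original IISs.

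## 6 Conclusion

Any vertex of the alternative polyhedron explains infeasibility with at most $n+1$ inequalities. Unless P = NP, no polynomial-time choice of objective, reweighting or filtering order can guarantee fewer on all systems having an IIS of size at most $n^\varepsilon$. Under Hypothesis 1, no algorithm with a fixed polynomial running time can do so for every constant IIS size. In dual terms, the same statements hold for Carathéodory's bound on the support of a nonnegative solution of $n+1$ linear equations.

These are worst-case results, and two questions remain. The reduction of Theorem 3 is randomized; a deterministic hashing scheme with $K$ depending only on $C$ would remove the randomness. The instances that attain exactly $n+1$ use coefficients with polynomially many bits, and we do not know whether this exact gap persists for bounded coefficients.

## References

Noga Alon. Explicit expanders of every degree and size. *Combinatorica*, 41:447–463, 2021.

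Edoardo Amaldi and Viggo Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

Edoardo Amaldi, Marc E. Pfetsch, and Leslie E. Trotter. On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. *Mathematical Programming*, 95(3):533–554, 2003.

Sanjeev Arora, László Babai, Jacques Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

Libor Barto and Marcin Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA*, 2022.

Jianer Chen, Xiuzhen Huang, Iyad A. Kanj, and Ge Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

John W. Chinneck. Finding a useful subset of constraints for analysis in an infeasible linear program. *INFORMS Journal on Computing*, 9(2):164–174, 1997.

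John W. Chinneck and Erik W. Dravnieks. Locating minimal infeasible constraint sets in linear programs. *ORSA Journal on Computing*, 3(2):157–168, 1991.

Gianni Codato and Matteo Fischetti. Combinatorial Benders' cuts for mixed-integer linear programming. *Operations Research*, 54(4):756–766, 2006.

Matteo Fischetti. Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs. arXiv:2611.39046, 2026.

Ariel Gabizon and Ran Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 28(4):415–440, 2008.

John Gleeson and Jennifer Ryan. Identifying minimally infeasible subsystems of inequalities. *ORSA Journal on Computing*, 2(1):61–63, 1990.

Venkatesan Guruswami, Christopher Umans, and Salil Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

Venkatesan Guruswami, Xuandi Ren, and Sai Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. In *Proceedings of CCC*, 2024.

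Karthik C. S., Bundit Laekhanukit, and Pasin Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

Daniel Lokshtanov, Pranabendu Misra, Fahad Panolan, and Saket Saurabh. Deterministic truncation of linear matroids. *ACM Transactions on Algorithms*, 14(2), 2018.

Dániel Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.

Jérémy Omer and Michael Poss. Identifying relatively irreducible infeasible subsystems of linear inequalities. *Annals of Operations Research*, 304:361–379, 2021.

OpenAI. Ten advances in mathematics and theoretical computer science (chapter on the closest vector problem). Preprint, 2026.

Hanif D. Sherali and Warren P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

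Victor Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.

Alan Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33(3):505–543, 2004.

Amnon Ta-Shma, Christopher Umans, and David Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

Christopher Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.
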